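# Which Noise Should an Evaluated Agent Add?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who tells an evaluator how to measure the difficulty of its tasks can profit from making the measurement noisy. We ask: *how much of that profit depends on the shape of the noise?* In the agency game of Wang, Jordan, Ligett and McAfee, we let the agent reveal a nondecreasing score of its cost plus independent log-concave noise. Costs lie below the value of the task, and the principal breaks ties toward higher prices. For every cost distribution, a suitable score earns at least a fraction $\gamma$ of the largest gain available from any metric, where $\gamma$ is the peak of the noise density divided by the supremum of its hazard rate. No larger fraction can be guaranteed, even for nonincreasing cost densities. The fraction is $1$ for one-sided exponential noise, $1/2$ for Laplace noise, $1/4$ for logistic noise and $0$ for Gaussian noise. Every optimal metric with monotone likelihood ratios induces the same price distribution as the exponential one. Under a logarithmic moment condition, no optimal metric discloses less mutual information about cost.

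## 1 Introduction

*"Better to err on the safe side." –Proverb*

Drivers know which deliveries are hard, and hospitals know which patients are expensive. The platform or funder that pays them often does not know what to measure. A good measure of difficulty allows hard tasks to be paid enough to get done. It also allows the payment for easy tasks to be cut, so the party who could supply the measure may prefer to withhold it.

Wang, Jordan, Ligett and McAfee (2024) model this conflict as an agency game. They study features that compare the agent's cost with a threshold. They also find that an agent can prefer a binary metric garbled by randomized response to both revelation and concealment. Noise therefore has economic value to the agent.

Once a metric is a numerical score, there are many ways to add noise to it. An organization acting for drivers might use Gaussian noise, or the Laplace noise familiar from differential privacy. If it can recalibrate the score to suit the noise, one might expect this choice to matter little. We show that it matters a great deal, and we determine by how much in the worst case.

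Our benchmark comes from Bergemann, Brooks and Morris (2015). With unrestricted control of the principal's information, the agent can gain exactly the deadweight loss of the contract under concealment. We restrict the agent to metrics of the form

$$Y=\text{nondecreasing score of cost}+\text{independent log-concave noise}.$$

Such a metric is a measure of difficulty in the ordinary sense: a higher reading is always evidence of a higher cost. The share of the benchmark that the agent can guarantee over all cost distributions is as follows.

| Noise | Density, up to a constant | Exact guarantee |
|---|---|---|
| One-sided exponential | $e^{-z}\mathbb 1(z\ge0)$ | $1$ |
| Laplace | $e^{-\lvert z\rvert}$ | $1/2$ |
| Gumbel | $e^{-z-e^{-z}}$ | $1/e$ |
| Logistic | $e^{-z}/(1+e^{-z})^2$ | $1/4$ |
| Gaussian | $e^{-z^2/2}$ | $0$ |
| No noise | | $0$ |

The principal sets a price after seeing one reading, so its decision depends on the *density* of the noise. The agent collects rent whenever an easy task produces a sufficiently high reading, so its utility depends on the *tail* of the noise. The hazard rate converts one into the other.

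**Our contributions are the following.**

1. For every log-concave noise and every cost distribution, we construct a score that earns at least a share $\gamma$ of the benchmark gain without lowering the price of any task (Theorem 1).
2. We show that $\gamma$ is optimal for every log-concave noise, using one family of nonincreasing cost densities. On that family, noiseless scores and all binary metrics earn a vanishing share (Theorem 2).
3. We give the optimal score for exponential noise in closed form. Every optimal monotone metric has the same outcome as this one, apart from distinctions among costs at or below the concealed price (Theorem 3).
4. Under a logarithmic moment condition, this metric has the least mutual information with cost among all optimal metrics. It discloses at most one bit when the cost CDF is concave above the concealed price (Theorem 4).

## 2 Related Work

*Price discrimination.* The agency game is third-degree price discrimination with the roles of buyer and seller exchanged. Bergemann, Brooks and Morris (2015) prove that our benchmark is attainable when segmentations are unrestricted. The exponential case of Theorem 1 strengthens this part of their theorem: one fixed noise distribution and a monotone score always suffice.

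The closest construction we know is that of Bergemann, Heumann and Wang (2026). In a screening model, under log-concavity conditions on demand and supply, their consumer-optimal segments have nested interval supports and common hazard rates. The posteriors generated by exponential noise have the same nested form. We are not aware of earlier work that compares additive noise distributions against this benchmark, or that proves the uniqueness and least-information properties below.

*Simple and monotone signals.* Ali, Lewis and Vasserman (2023) obtain Pareto improvements from interval partitions, which are noiseless scores in our terms. Mensch (2021) studies monotone signals in persuasion. Banerjee et al. (2024) and Augias, Ghersengorin and Barreto (2026) study segmentations that are monotone in surplus or in supports, motivated by distributional objectives. Our notion follows the likelihood ratio ordering of Milgrom (1981). Dughmi, Kempe and Qiang (2016) limit the number of signals, and Tekdir (2024) charges the seller an entropy cost for information.

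*Noise and privacy.* Le Treust and Tomala (2019) and Tsakas and Tsakas (2021) study persuasion through finite noisy channels. Cummings et al. (2020) give an intermediary noisy information about values, and Fallah et al. (2024) pass market segments through a privacy mechanism. Laplace noise is standard in differential privacy (Dwork et al., 2006), and one-sided exponential noise appears in its one-sided variant (Kotsogiannis et al., 2020). We impose no privacy budget and compare noise distributions only by their economic effects.

*Techniques.* Our treatment of irregular cost distributions is a form of ironing (Myerson, 1981). We place each marginal task at the mode of the noise, much as optimal standards in tournaments are placed at a mode (Drugov, Ryvkin and Zhang, 2024).

## 3 Agency Game with a Garbled Score

A principal receives value $b>0$ if an agent completes a task. The agent's cost $C$ has CDF $F$, which may have atoms and gaps. Tasks costing $b$ or more create no surplus and do not affect the comparison of prices below $b$. We condition on their absence, and **assume throughout that $0\le C<b$ almost surely**.

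The timing follows Wang et al. (2024). Both parties know $F$ and $b$. The agent first reveals a metric $X$, together with its joint distribution with $C$. The principal then chooses a price for each value of $X$. Finally $X$ and $C$ are realized, and the agent works if the price is at least $C$. Both parties are risk neutral. **An indifferent principal chooses the highest optimal price.**

### 3.1 Optimal Contracts

*Concealed contract.* Without a metric, the principal maximizes $\Pi(p)=(b-p)F(p)$ over $[0,b]$. Let $p^*$ be the largest maximizer and let $\Pi^*=\Pi(p^*)>0$. The agent's utility and the deadweight loss are

$$V_{\rm con}=\mathbb E(p^*-C)_+,\qquad D=\mathbb E[(b-C)\mathbb 1(C>p^*)].$$

Integration by parts gives

$$\int_0^{p^*}F(r)\,dr=V_{\rm con},\qquad \int_{p^*}^bF(r)\,dr=\Pi^*+D. \tag{1}$$

*Revealed contract.* Let $F_x$ be the CDF of $C$ given $X=x$, and let $\rho^*(x)$ be the largest maximizer of $(b-p)F_x(p)$. The agent's utility is $V(X)=\mathbb E(\rho^*(X)-C)_+$.

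Total welfare is at most $\mathbb E(b-C)=\Pi^*+V_{\rm con}+D$, and the principal can secure $\Pi^*$ by ignoring $X$. Hence

$$V(X)\le V^*:=V_{\rm con}+D.$$

We call $X$ *optimal* if equality holds. This happens exactly when, almost surely,

$$C\le\rho^*(X)\quad\text{and}\quad p^*\text{ maximizes }(b-p)F_X(p). \tag{2}$$

### 3.2 Scores and Noise

A *score* is a nondecreasing function $s:[0,b)\to\mathbb R\cup\{+\infty\}$ with $s(C)$ finite almost surely. Up to relabeling, the thresholding features of Wang et al. are the scores with two values. A *garbled score* is a metric $Y=s(C)+Z$, where $Z$ is independent of $C$.

**Assumption 1** (Log-concave noise). $Z$ has a log-concave density $g$.

This standard condition gives every garbled score the monotone likelihood ratio property (MLRP). The location and scale of $Z$ can be absorbed into the score. We take $g$ upper semicontinuous, with a mode at $0$.

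Write $\bar G(z)=\Pr(Z\ge z)$. The hazard rate $g/\bar G$ of a log-concave density is nondecreasing (Bagnoli and Bergstrom, 2005).

**Definition 1** (Efficiency of noise). The efficiency of $Z$ is

$$\gamma(Z)=\frac{g(0)}{\lambda},\qquad\text{where}\quad \lambda=\sup_{z:\,\bar G(z)>0}\frac{g(z)}{\bar G(z)}\in(0,\infty]. \tag{3}$$

**Lemma 1** (Most efficient noise). Under Assumption 1, $\gamma(Z)\le1$, with equality if and only if $Z$ is exponential. If $Z$ is symmetric, then $\gamma(Z)\le1/2$, with equality if and only if $Z$ is Laplace.

All proofs are in the Appendix. Logarithms are natural.

## 4 Welfare Effects of the Noise Distribution

We show that $\gamma(Z)$ is exactly the share of the deadweight loss that the agent can be sure of capturing.

### 4.1 Agent's Guarantee

**Theorem 1** (Guarantee for every cost distribution). Under Assumption 1, for every $F$ and $b$ there is a score $s$ such that $Y=s(C)+Z$ satisfies $\rho^*(Y)\ge p^*$ almost surely and

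$$V(Y)\ \ge\ V_{\rm con}+\gamma(Z)\,D.$$

No price falls, so every cost type weakly prefers this metric to concealment. So does the principal.

To describe the score, define for $u\in[0,1]$ and $r\in[0,b]$

$$
\begin{aligned}
L(u)&=\max_{p\in[0,b]}(b-p)(F(p)-u),\\
J(u)&=\text{the largest maximizer},\\
H(r)&=\min\{u:J(u)\ge r\}.
\end{aligned} \tag{4}
$$

The principal would offer $J(u)$ if the cheapest fraction $u<1$ of tasks were removed. Thus $H(r)$ is the mass of cheap tasks that must be removed before it offers at least $r$.

A reading $y$ weights the cost $c$ by $w(y-s(c))$, where $w=g/g(0)$. We choose the score so that the reading $s(r)$ discounts the cheaper tasks by exactly the mass $H(r)$:

$$\int_{[0,r]}w\big(s(r)-s(c)\big)\,dF(c)=F(r)-H(r)\qquad\text{whenever }s(r)<\infty. \tag{5}$$

The proof constructs such a score and shows that readings of at least $s(r)$ induce prices of at least $r$. The agent's rent from the price increment at $r$ is then at least the left side of (5) with $\bar G$ in place of $w$. The theorem follows because $\bar G\ge\gamma w$ and $F-H$ integrates to $D$ over $(p^*,b)$.

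### 4.2 Tightness of the Guarantee

Another score might do better on a given instance. In the worst case none does, and the same instances are hardest for every noise. For $K\ge8$, let $b=K^2$ and let $C$ have density

$$
f(c)=\begin{cases}1-K^{-2}\log K,&0\le c\le1,\\ K^{-2}/c,&1<c\le K.\end{cases} \tag{6}
$$

This density is nonincreasing. Hence $F$ is concave and $F/f$ is strictly increasing on the support, as in Assumptions 1 and 2 of Wang et al.

**Theorem 2** (The guarantee is exact). On the instances (6), every noise satisfying Assumption 1 has

$$\lim_{K\to\infty}\Big(\sup_s\frac{V(s(C)+Z)-V_{\rm con}}{D}\Big)=\lim_{K\to\infty}\Big(\sup_s\frac{V(s(C)+Z)}{V^*}\Big)=\gamma(Z).$$

Moreover, $D\ge\log K-1$ on these instances, while $V(s(C))\le3$ for every noiseless score and $V(X)\le m+2$ for every metric with $m$ values.

Most tasks in (6) are easy, and the deadweight loss is spread evenly over many scales of cost. To capture it, the agent must send easy tasks to high prices with ever smaller probabilities. This forces it into the far tail of the noise, where the hazard rate approaches $\lambda$. The case $m=2$ shows that randomized response on a binary feature guarantees no positive share.

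### 4.3 Gaussian Noise

Gaussian noise has efficiency zero, but its guarantee decays slowly as the deadweight loss becomes small relative to the principal's utility.

**Proposition 1** (Gaussian rate). If $Z$ is Gaussian and $D>0$, some score satisfies

$$\frac{V(s(C)+Z)-V_{\rm con}}{D}\ \ge\ \frac{1}{\sqrt{2\pi}\,\big(1+\sqrt{2\log(1+\Pi^*/D)}\big)}.$$

On the instances (6), where $\Pi^*/D\to\infty$, no score beats this bound by more than an absolute constant factor.

## 5 Garbling with Exponential Noise

By Lemma 1 and Theorems 1 and 2, the exponential is the only log-concave noise with which the agent can reach $V^*$ on every instance. We now describe the resulting metric and compare it with all other optimal metrics.

### 5.1 The Optimal Score

**Proposition 2** (Closed form). Let $Z\sim\mathrm{Exp}(1)$, and define

$$s^*(c)=\log\frac{\Pi^*}{L(H(c))},\qquad Y^*=s^*(C)+Z.$$

(a) The metric $Y^*$ is optimal. The price it induces is distributed as $J(U)$, with $U$ uniform on $[0,1]$.

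(b) The score is zero on $[0,p^*]$. If $F$ is concave on $[p^*,b]$, then at every $c\in(p^*,b)$ where $f(c)=F'(c)$ exists,

$$s^*(c)=\log\frac{\Pi^*}{(b-c)^2f(c)}.$$

(c) Suppose $p^*$ is the unique maximizer of $\Pi$. For $0<\sigma<1$, the principal's optimal price given $s^*(C)+\sigma Z$ is almost surely unique, and the agent's utility tends to $V^*$ as $\sigma\uparrow1$.

All tasks that were already being completed thus share one score, and the noise can only overstate difficulty. In the setting of (c), slightly reducing the noise removes the reliance on tie-breaking.

### 5.2 Uniqueness among Monotone Metrics

Many segmentations can attain $V^*$. Requiring higher readings to indicate higher costs selects essentially one outcome.

**Definition 2** (Monotone metric). A real-valued metric $X$ is *monotone* if, on a set of its values of probability one,

$$F_x(q')F_{x'}(q)\le F_x(q)F_{x'}(q')\qquad\text{for all }x<x'\text{ and }q<q'.$$

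This is the reverse hazard rate ordering of posteriors, which is implied by the MLRP. It does not require additive noise.

**Theorem 3** (Unique monotone outcome). The metric $Y^*$ is monotone. If $X$ is monotone and optimal, then $\big(\max(C,p^*),\rho^*(X)\big)$ has the same joint distribution as $\big(\max(C,p^*),\rho^*(Y^*)\big)$.

### 5.3 Garbling and Information Disclosure

An agent who also values privacy will prefer the optimal metric that says least about its cost. Measured by mutual information, $Y^*$ is such a metric, even in comparison with metrics that are not monotone.

**Theorem 4** (Least disclosure). Suppose $\mathbb E\lvert\log(b-C)\rvert<\infty$. Then every optimal metric $X$ satisfies

$$I(C;X)\ \ge\ I(C;Y^*)=\int_0^1\log\frac{1-u}{F(J(u))-u}\,du.$$

If $F$ is concave on $[p^*,b]$, then the moment condition holds and $I(C;Y^*)\le\log2$, that is, one bit.

On the instances (6), one bit of mutual information therefore earns the agent all of $V^*$, while a metric with two values earns a vanishing share.

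## 6 Example: Uniform Costs

*Scenario.* Let $C$ be uniform on $[0,1]$ and let $b=1$. Then $p^*=1/2$, $\Pi^*=1/4$ and $V_{\rm con}=D=1/8$.

*Results.* A threshold at $1/2$ gives the agent $5/32$, a gain of $D/4$. The infinite "Zeno" partition of Ali, Lewis and Vasserman (2023) gives $1/6$, a gain of $D/3$. Theorem 1 gives a gain of at least $D/2$ with Laplace noise. With exponential noise,

$$s^*(c)=2\log\frac{1}{2(1-\max(c,1/2))},\qquad \rho^*(y)=1-\tfrac12e^{-y/2}.$$

A task with $c\le1/2$ is paid $2/3$ on average, and a task with $c>1/2$ earns expected rent $(1-c)/3$. The agent's utility is $5/24+1/24=1/4=V^*$. Since $J(u)=(1+u)/2$, prices are uniform on $[1/2,1]$ and the metric discloses exactly one bit. The one-bit bound in Theorem 4 is therefore attained.

*Discussion and Limitations.* Like a thresholding feature, a score is a function of the cost itself, and its calibration uses $F$ and $b$. Our results do not cover an agent who has only a weak proxy for cost. The score may also be unbounded, so using Laplace noise here does not by itself give differential privacy.

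## 7 Conclusions and Future Work

For monotone scores of cost, we have determined the worst-case value to an evaluated agent of every log-concave noise distribution. Symmetric noise in this class guarantees at most half of the available gain, and Gaussian noise guarantees no fixed share. One-sided exponential noise captures all of it.

Two extensions remain open. One is to compare noise distributions when the score must be computed from a given imperfect metric, with the best garbling of that metric as the benchmark. The other is to allow heavy-tailed noise, under which a higher reading need no longer indicate a harder task.

## References

Ali, S. N., Lewis, G., and Vasserman, S. (2023). Voluntary disclosure and personalized pricing. *Review of Economic Studies* 90. arXiv:1912.04774.

Augias, V., Ghersengorin, A., and Barreto, D. M. A. (2026). Redistribution through market segmentation. arXiv:2406.14174.

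Bagnoli, M., and Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory* 26.

Banerjee, S., Munagala, K., Shen, Y., and Wang, K. (2024). Fair price discrimination. *SODA*. arXiv:2305.07006.

Bergemann, D., Brooks, B., and Morris, S. (2015). The limits of price discrimination. *American Economic Review* 105.

Bergemann, D., Heumann, T., and Wang, M. C. (2026). Screening and segmenting: A consumer surplus perspective. arXiv:2401.12366.

Cummings, R., Devanur, N. R., Huang, Z., and Wang, X. (2020). Algorithmic price discrimination. *SODA*. arXiv:1912.05770.

Drugov, M., Ryvkin, D., and Zhang, J. (2024). Tournaments with a standard. Preprint.

Dughmi, S., Kempe, D., and Qiang, R. (2016). Persuasion with limited communication. *EC*.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Fallah, A., Jordan, M. I., Makhdoumi, A., and Malekian, A. (2024). The limits of price discrimination under privacy constraints. arXiv:2402.08223.

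Kotsogiannis, I., Doudalis, S., Haney, S., Machanavajjhala, A., and Mehrotra, S. (2020). One-sided differential privacy. *ICDE*.

Le Treust, M., and Tomala, T. (2019). Persuasion with limited communication capacity. *Journal of Economic Theory* 184.

Mensch, J. (2021). Monotone persuasion. *Games and Economic Behavior* 130.

Milgrom, P. R. (1981). Good news and bad news: Representation theorems and applications. *Bell Journal of Economics* 12.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research* 6.

Tekdir, I. (2024). Third degree price discrimination under costly information acquisition. arXiv:2406.06026.

Tsakas, E., and Tsakas, N. (2021). Noisy persuasion. *Games and Economic Behavior* 130.

Wang, S., Jordan, M. I., Ligett, K., and McAfee, R. P. (2024). Relying on the metrics of evaluated agents. arXiv:2402.14005.

## Appendix A: Preliminary Lemmas

If $\lambda<\infty$, then $\log\bar G$ decreases at rate at most $\lambda$, so $\bar G$ never vanishes. In that case $g>0$ on $[0,\infty)$.

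**Proof of Lemma 1.** We may assume $\lambda<\infty$. Since $g(0)\le\lambda\bar G(0)$, we have $\gamma\le\bar G(0)$. The hazard rate is nondecreasing, so equality holds exactly when it equals $\lambda$ throughout $[0,\infty)$. Thus $\gamma=1$ exactly when $\bar G(z)=e^{-\lambda z}$ for $z\ge0$.

The center of a symmetric log-concave density is a mode, so we may take it to be $0$. Then $\gamma\le1/2$, with equality exactly when $\bar G(z)=e^{-\lambda z}/2$ for $z\ge0$. ∎

**Lemma 2** (Ironing). The functions in (4) are well defined and have the following properties.

(a) $J$ is nondecreasing and right-continuous, with $J(0)=p^*$ and $J(1)=b$. Consequently $H(r)\le u$ if and only if $r\le J(u)$.

(b) $L(u)=\int_u^1(b-J(t))\,dt$. For $u<1$, we have $L(u)>0$ and $J(u)<b$.

(c) The function $\Psi(p)=\Pi(p)+\int_0^pH(r)\,dr$ satisfies $\Psi\le\Pi^*$, with equality at every point $J(u)$.

(d) $\int_{p^*}^b(F(r)-H(r))\,dr=D$.

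*Proof.* (a) The objective $\Pi(p)-u(b-p)$ is upper semicontinuous in $p$, so it has a largest maximizer. It has strictly increasing differences in $(p,u)$, so $J$ is nondecreasing. The value $L$ is a maximum of affine functions with slopes in $[-b,0]$, so it is convex and Lipschitz.

If $u_n\downarrow u$, then $J(u_n)$ decreases to some $p\ge J(u)$. By upper semicontinuity, $p$ is a maximizer at $u$. Hence $p=J(u)$. The endpoint values are immediate.

(b) The slope $-(b-J(u))$ is a subgradient of $L$ at $u$, and $L(1)=0$. This gives the integral formula. For $u<1$, some $p<b$ has $F(p)>u$. So $L(u)>0$, which forces $J(u)<b$.

(c) By (a), the rectangle $[0,p]\times[0,u]$ splits into the sets $\{(r,t):t<H(r)\}$ and $\{(r,t):r\le J(t)\}$. If $u=H(p)$ or $p=J(u)$, adding their areas gives $\int_0^pH+\int_0^uJ=pu$. In either case, (b) yields

$$\Psi(p)=(b-p)(F(p)-u)+\int_0^u(b-J)=(b-p)(F(p)-u)+\Pi^*-L(u).$$

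The choice $u=H(p)$ gives the inequality, and $p=J(u)$ gives equality.

(d) Taking $p=J(1)=b$ in (c) gives $\int_0^bH=\Pi^*$. Since $H=0$ on $[0,p^*]$, the claim follows from (1). ∎

## Appendix B: Proofs from Section 4

### B.1 Proof of Theorem 1

If $Z$ is bounded above, then $\gamma=0$ and a constant score suffices. We therefore assume $g>0$ on $[0,\infty)$. On this half-line, $w=g/g(0)$ is continuous and nonincreasing, with $w(0)=1$ and limit $0$. Since $\log w$ is concave and vanishes at $0$,

$$w(z+z')\le w(z)w(z')\qquad\text{for }z,z'\ge0. \tag{7}$$

Let $\tau$ be independent of $C$, with $\Pr(\tau>z)=w(z)$ for $z\ge0$. It is positive and has no atoms.

**Lemma 3** (Calibration). There is a continuous nondecreasing function $h:[0,\infty)\to[0,1)$, with $h(0)=0$ and $h(y)\to1$ as $y\to\infty$, such that

$$h(y)=\mathbb E\,M(y-\tau).$$

Here $M(t)=F(J(h(t)))$ for $t\ge0$, and $M(t)=0$ for $t<0$.

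*Proof.* For any nondecreasing $h:[0,\infty)\to[0,1]$, let $\mathcal Th$ be the right side of the equation. It is nondecreasing and bounded by $\Pr(\tau\le y)=1-w(y)$. It is continuous because $M$ has countably many jumps and $\tau$ has no atoms.

The operator $\mathcal T$ preserves pointwise order. Starting from $h_0\equiv1$, the iterates $h_{n+1}=\mathcal Th_n$ therefore decrease to a nondecreasing limit $h$. The function $F\circ J$ is right-continuous, so dominated convergence gives $h=\mathcal Th$. In particular, $h$ is continuous and $h\le1-w$. Hence $h(0)=0$ and $h<1$.

As $y\to\infty$, dominated convergence shows that $h(y)$ and $M(y)$ have the same limit. Therefore

$$L(h(y))=\big(b-J(h(y))\big)\big(M(y)-h(y)\big)\to0.$$

By Lemma 2(b), this common limit is $1$. ∎

*The score.* Define

$$s(c)=\min\{y\ge0:h(y)\ge H(c)\},\qquad \rho(y)=\begin{cases}J(h(y)),&y\ge0,\\p^*,&y<0,\end{cases}$$

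with $s(c)=\infty$ when $H(c)=1$. Then $s$ is nondecreasing and vanishes on $[0,p^*]$. By continuity of $h$, we have $h(s(c))=H(c)$ wherever $s$ is finite. Lemma 2(a) gives

$$s(c)\le y\iff c\le\rho(y)\qquad\text{for }y\ge0. \tag{8}$$

Thus $\Pr(s(C)\le y)=M(y)\to1$, so $s$ is a score. Lemma 3 now reads

$$h(y)=\Pr(s(C)+\tau\le y)=\int_{[0,\rho(y)]}\big(1-w(y-s(c))\big)\,dF(c). \tag{9}$$

Take $y=s(r)<\infty$. Every $c\in(r,\rho(y)]$ has $s(c)=y$ and contributes nothing to the integral. Since $h(y)=H(r)$, this proves (5).

*The principal's response.* Given $Y=y$, the posterior CDF is proportional to

$$N_y(q)=\int_{[0,q]}w(y-s(c))\,dF(c).$$

**Lemma 4** (Lower prices are no better). For all $y$ and all $0\le q\le\rho(y)$,

$$(b-q)N_y(q)\le(b-\rho(y))N_y(\rho(y)).$$

Consequently $\rho^*(Y)\ge\rho(Y)\ge p^*$ almost surely.

*Proof.* If $y<0$, then $N_y(q)=w(y)F(q)$ for $q\le p^*$, and the claim follows from the optimality of $p^*$.

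Let $y\ge0$ and $p=\rho(y)$. For $r\le p$, put $\alpha(r)=w(y-s(r))$. By (8), $\alpha$ is nondecreasing with values in $(0,1]$. For $c\le r\le p$, inequality (7) gives $w(y-s(c))\le\alpha(r)\,w(s(r)-s(c))$. Integrating over $c$ and using (5),

$$N_y(r)\le\alpha(r)\big(F(r)-H(r)\big).$$

The finite signed measure associated with $\Psi$ is $d\Psi=(b-r)\,dF-(F-H)\,dr$. Integration by parts therefore gives

$$
\begin{aligned}
(b-p)N_y(p)-(b-q)N_y(q)&=\int_{(q,p]}(b-r)\alpha(r)\,dF(r)-\int_q^pN_y(r)\,dr\\
&\ge\int_{(q,p]}\alpha\,d\Psi
=\int_0^1\Big(\int_{A_t}d\Psi\Big)dt,
\end{aligned}
$$

where $A_t=\{r\in(q,p]:\alpha(r)>t\}$. Each nonempty $A_t$ is an interval $(q',p]$ or $[q',p]$. Its measure is $\Psi(p)-\Psi(q')$ or $\Psi(p)-\Psi(q'-)$. Both are nonnegative by Lemma 2(c), because $p=J(h(y))$.

The final claim follows because the principal chooses the largest optimal price. ∎

*The agent's utility.* By Lemma 4,

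$$V(Y)\ge\mathbb E(\rho(Y)-C)_+=\int_0^b\Pr\big(C\le r\le\rho(Y)\big)\,dr.$$

The range $r\le p^*$ contributes $V_{\rm con}$. For $r>p^*$, the event $r\le\rho(Y)$ is the event $Y\ge s(r)$. With $R=\{r\in(p^*,b):s(r)<\infty\}$, we obtain

$$V(Y)-V_{\rm con}\ \ge\ \int_R\int_{[0,r]}\bar G\big(s(r)-s(c)\big)\,dF(c)\,dr. \tag{10}$$

If $s(r)=\infty$, then $H(r)=1$. In that case $F(r)=1$ as well, because $s(C)$ is finite almost surely. Thus (5) and Lemma 2(d) give

$$\int_R\int_{[0,r]}w\big(s(r)-s(c)\big)\,dF(c)\,dr=\int_{p^*}^b(F-H)=D. \tag{11}$$

Since $\bar G\ge g/\lambda=\gamma w$, the theorem follows from (10) and (11). ∎

### B.2 Proof of Theorem 2

*The benchmark.* On the instance (6), $\Pi$ increases on $[0,1]$. For $p>2$ its derivative is at most $1/p-F(1)<0$. So $1\le p^*\le2$, and

$$\log K\ \ge\ D\ \ge\ \int_2^K\frac{b-c}{bc}\,dc\ \ge\ \log\frac K2-\frac1K\ \ge\ \log K-1.$$

No optimal price exceeds $K$, and $K\Pr(C>1)\le1$. Every metric therefore satisfies

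$$V(X)\le\mathbb E\rho^*(X)\le2+\mathbb E\big[\rho^*(X)\,\mathbb 1(\rho^*(X)>1,\ C\le1)\big]. \tag{12}$$

*The tail of the noise.* Fix $0<\mu<\lambda$. There is $T\ge0$, depending only on $g$ and $\mu$, such that

$$g(z+t)\le e^{-\mu t}g(z)\qquad\text{for all }z\ge T,\ t\ge0. \tag{13}$$

If $Z$ is bounded above, take $T$ beyond its support. Otherwise, suppose the slope of the convex function $-\log g$ never exceeded $\mu$. Then $\bar G\ge g/\mu$, contradicting $\mu<\lambda$. So the slope exceeds $\mu$ from some point on, which gives (13).

*Garbled scores.* Let $s$ be any score, shifted so that $s(1)=0$. Define

$$n_y(q)=\int_{[0,q]}g(y-s(c))\,dF(c),\qquad a(y)=n_y(1),\qquad \hat g(y)=g(\min(y,0)).$$

For $c\ge1$ we have $s(c)\ge0$, so unimodality gives $g(y-s(c))\le\hat g(y)$.

Let $B$ be the set of readings with $n_y(K)>0$ and $\rho^*(y)>1$. Take $y\in B$, $p=\rho^*(y)$ and $1<q<p$. Since the price $p$ is at least as good as $q$,

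$$(p-q)\,a(y)\le(p-q)\,n_y(q)\le(b-p)\big(n_y(p)-n_y(q)\big)\le b\,\hat g(y)\,\frac{p-q}{bq}.$$

Dividing by $p-q$ and letting $q\uparrow p$ gives

$$\rho^*(y)\,a(y)\le\hat g(y)\qquad\text{for }y\in B. \tag{14}$$

The last expectation in (12) equals $\int_B\rho^*(y)a(y)\,dy$, so it is at most $\int_B\min\{\hat g(y),Ka(y)\}\,dy$. The range $y\le0$ contributes at most $\int g=1$. The range $0\le y\le T$ contributes at most $g(0)T$.

If $B\cap[T,\infty)$ is nonempty, let $y_0$ be its infimum. Since $s\le0$ on $[0,1]$, (13) gives $a(y+t)\le e^{-\mu t}a(y)$ for $y\ge T$. By (14), $a\le g(0)$ on $B$. Taking points of $B\cap[T,\infty)$ that approach $y_0$, we get $a(y_0+t)\le g(0)e^{-\mu t}$ for all $t>0$. The range $y\ge T$ therefore contributes at most

$$g(0)\int_0^\infty\min\{1,Ke^{-\mu t}\}\,dt=\frac{g(0)}{\mu}(1+\log K).$$

Altogether, for every score,

$$V(s(C)+Z)\le3+g(0)T+\frac{g(0)}{\mu}(1+\log K). \tag{15}$$

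Divide by $D\ge\log K-1$, let $K\to\infty$, and then let $\mu\uparrow\lambda$. This shows that $\sup_sV(s(C)+Z)/D$ has limit superior at most $\gamma$. Both suprema in the theorem are bounded above by this quantity, and both are at least $\gamma$ by Theorem 1. This proves the two limits.

*Finite-valued metrics and noiseless scores.* Suppose $\Pr(X=x)>0$ and $\rho^*(x)>1$. Repeat the derivation of (14) with $\Pr(X=x\mid C=c)\le1$ in place of $g(y-s(c))\le\hat g(y)$. This gives

$$\rho^*(x)\Pr(X=x,\ C\le1)\le1.$$

By (12), a metric with $m$ values has $V(X)\le m+2$.

For $X=s(C)$, a reading below $s(1)$ reveals that $C\le1$ and induces a price of at most $1$. A reading above $s(1)$ cannot occur when $C\le1$. Only the reading $s(1)$ can contribute to the last term of (12), so $V(s(C))\le3$. ∎

### B.3 Proof of Proposition 1

Take $Z$ standard normal, and use the score from Appendix B.1. For $z\ge0$ we have $\bar G(z)\ge g(z)/(1+z)$. Indeed, the difference tends to $0$ and has derivative $-zg(z)/(1+z)^2\le0$.

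Write $z=s(r)-s(c)$. By (11), the measure $d\nu=D^{-1}e^{-z^2/2}\,dF(c)\,dr$ on $\{r\in R,\ c\le r\}$ is a probability measure. By (1),

$$\mathbb E_\nu e^{z^2/2}\le\frac1D\int_{p^*}^bF=1+\frac{\Pi^*}{D}.$$

Jensen's inequality gives $\mathbb E_\nu z\le\sqrt{2\log(1+\Pi^*/D)}$. By (10) and Jensen's inequality again,

$$V(Y)-V_{\rm con}\ge g(0)D\,\mathbb E_\nu\frac1{1+z}\ge\frac{D}{\sqrt{2\pi}\,(1+\mathbb E_\nu z)}.$$

This is the lower bound.

For the converse, (13) holds for the Gaussian with $\mu=T$, for any $T>0$. Taking $T=\sqrt{\log K}$ in (15) gives $V(s(C)+Z)/D=O(1/\sqrt{\log K})$, uniformly in $s$. On these instances $\Pi(1)\le\Pi^*\le K^2$ and $D=\Theta(\log K)$. Hence $\log(1+\Pi^*/D)=\Theta(\log K)$. ∎

## Appendix C: Proofs from Section 5

### C.1 Proof of Proposition 2

(a) Apply Appendix B.1 with $w(z)=e^{-z}\mathbb 1(z\ge0)$. Since $\gamma=1$, the resulting metric is optimal.

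Lemma 3 becomes $h(y)=\int_0^ye^{t-y}M(t)\,dt$. So $h$ is absolutely continuous, with $h'=M-h$ almost everywhere. Lemma 2(b) and a change of variables give

$$L(h(y))=\Pi^*-\int_0^y\big(b-J(h(t))\big)h'(t)\,dt=\Pi^*-\int_0^yL(h(t))\,dt.$$

Hence

$$L(h(y))=\Pi^*e^{-y}. \tag{16}$$

Setting $y=s(c)$ shows that $s(c)=s^*(c)$ when $H(c)<1$. Both are infinite when $H(c)=1$. Thus the constructed metric is $Y^*$.

Let $N(q)=\mathbb E[e^{s^*(C)}\mathbb 1(C\le q)]$. By (8), the posterior at a reading $y\ge0$ is

$$F_y(q)=\frac{N(\min(q,\rho(y)))}{N(\rho(y))}. \tag{17}$$

It has no mass above $\rho(y)$, so Lemma 4 gives $\rho^*(y)=\rho(y)$. Since $\tau$ has the law of $Z$, (9) says that $h$ is the CDF of $Y^*$. Thus $U=h(Y^*)$ is uniform, and the price is $J(U)$. This proves (a).

For later use, we show that

$$(b-q)N(q)\le\Pi^*\ \text{ for all }q\in[0,b),\quad\text{with equality at each }q=\rho(y). \tag{18}$$

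By (9), $e^{-y}N(\rho(y))=M(y)-h(y)$. Multiplying by $b-\rho(y)$ and using (16) gives the equality. Lemma 4 gives the inequality whenever $q\le\rho(y)$ for some $y$. For any other $q$, we have $N(q)=\lim_{y\to\infty}N(\rho(y))$ because $F(\rho(y))\to1$, and the inequality follows in the limit.

(b) The first claim holds because $H=0$ on $[0,p^*]$. If $F$ is concave on $[p^*,b]$, then so is $\Pi$. Put

$$u=-\Pi'(c)=F(c)-(b-c)f(c)\in[0,1].$$

Then $c$ maximizes $\Pi(p)+up$ on $[p^*,b]$. It also maximizes it on $[0,b]$, since $J(u)\ge p^*$. For $u'<u$, concavity gives $J(u')<c$. Therefore $H(c)=u$, and

$$L(H(c))=(b-c)(F(c)-u)=(b-c)^2f(c).$$

(c) Given $s^*(C)+\sigma Z=y$, the posterior is (17) reweighted by the nondecreasing function $e^{(1/\sigma-1)s^*}$. Let $p=\rho(y)$. Prices above $p$ are strictly worse than $p$. If $p=p^*$, the posterior is $F$ conditioned on $[0,p^*]$, so lower prices are strictly worse by hypothesis.

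If $p>p^*$, then (18) gives $N(p)>N(p^*)>0$. By (8), $s^*$ is zero on $[0,p^*]$ and positive above it. The weight is therefore not almost surely constant under (17). For $q<p$, (18) gives

$$F_y(q)\le\frac{b-p}{b-q}<1.$$

If $F_y(q)=0$, the price $q$ earns nothing. Otherwise the reweighting strictly lowers $F_y(q)$. In both cases $q$ is strictly worse than $p$.

The agent's utility is thus $\mathbb E[\rho(s^*(C)+\sigma Z)-C]$. The function $\rho$ is bounded and monotone, and $Y^*$ has no atoms. So this utility tends to $V(Y^*)=V^*$ as $\sigma\uparrow1$. ∎

### C.2 Proof of Theorem 3

Formula (17) shows that $Y^*$ is monotone.

Let $X$ be any optimal metric, and write $P=\rho^*(X)$. By (2), there is a set $\mathcal X_0$ of probability one on which $p^*$ is an optimal price and

$$p^*\le\rho^*(x)<b,\qquad F_x(\rho^*(x))=1,\qquad (b-p^*)F_x(p^*)=b-\rho^*(x). \tag{19}$$

Define $\Lambda_X(q)=\mathbb E[b-\max(P,q)]$. This function is continuous and concave on $[0,b]$, with $\Lambda_X(0)=\Pi^*$ and $\Lambda_X(b)=0$. For $x\in\mathcal X_0$, the quantity $(b-q)F_x(q)$ is at most both $b-q$ and $b-\rho^*(x)$. Taking expectations gives $\Pi\le\Lambda_X$.

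**Lemma 5** (Structure of monotone optimal metrics). Let $X$ be monotone and optimal.

(a) There is a function $A$ such that, on a set of values $x$ of probability one,

$$F_x(q)=A(q)\,\frac{b-\rho^*(x)}{b-p^*}\qquad\text{for }p^*\le q\le\rho^*(x).$$

(b) For every optimal metric $X'$, we have $\Lambda_X\le\Lambda_{X'}$.

*Proof.* Shrink $\mathcal X_0$ so that Definition 2 holds on it.

(a) Take $x<x'$ in $\mathcal X_0$, with prices $p$ and $p'$. Definition 2 with $q'=b$ gives $F_{x'}\le F_x$. Hence $F_x(p')=1$, and so $p\le p'$.

The ratio $F_{x'}/F_x$ is nondecreasing on $[p^*,p]$. On the other hand,

$$(b-p)F_{x'}(p)\le(b-p^*)F_{x'}(p^*),\qquad (b-p)F_x(p)=(b-p^*)F_x(p^*).$$

So the ratio at $p$ is at most the ratio at $p^*$, and it is constant on $[p^*,p]$. It follows that $F_x(q)/F_x(p^*)$ has a common value $A(q)$ over all $x\in\mathcal X_0$ with $\rho^*(x)\ge q$. Now apply (19).

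(b) Let $q=\rho^*(x_0)$ for some $x_0\in\mathcal X_0$. Then $A(q)=(b-p^*)/(b-q)$. By (a) and (19), every $x\in\mathcal X_0$ satisfies

$$(b-q)F_x(q)=b-\max(\rho^*(x),q).$$

Thus $\Lambda_X(q)=\Pi(q)\le\Lambda_{X'}(q)$.

By continuity, $\Lambda_X\le\Lambda_{X'}$ on the support of $P$. The two functions also agree at $0$ and $b$. On each remaining interval $\Lambda_X$ is affine and $\Lambda_{X'}$ is concave, so the inequality holds everywhere. ∎

Now let $X$ be monotone and optimal. Applying Lemma 5(b) in both directions gives $\Lambda_X=\Lambda_{Y^*}$. The right derivative of $\Lambda_X$ at $q$ is $-\Pr(P\le q)$, so the two metrics induce the same price distribution.

For $q\ge p^*$ with $\Pr(P>q)>0$, Lemma 5(a) and (19) give

$$F(q)=\Pr(P\le q)+A(q)\,\frac{\mathbb E[(b-P)\mathbb 1(P>q)]}{b-p^*}.$$

So $A(q)$ is determined by $F$ and the price distribution. For every $q\ge p^*$, the conditional probability $\Pr(C\le q\mid P)$ equals $1$ when $P\le q$, and equals $A(q)(b-P)/(b-p^*)$ otherwise. It is therefore the same for $X$ and $Y^*$. This determines the joint distribution of $(\max(C,p^*),P)$. ∎

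### C.3 Proof of Theorem 4

*Integrability.* Write $S=s^*(C)$, $U=h(Y^*)$ and $P^*=J(U)$. If $Q$ is the quantile function of $C$, then for $u<1$

$$b\ \ge\ b-J(u)\ \ge\ L(u)\ \ge\ \frac{1-u}{2}\Big(b-Q\big(\tfrac{1+u}{2}\big)\Big).$$

The moment condition therefore makes $\log L(U)$ and $\log(b-P^*)$ integrable. By (16), $Y^*=\log(\Pi^*/L(U))$. Hence $S$ is integrable as well.

*The lower bound.* Let $X$ be optimal, with price $P$. For $x\in\mathcal X_0$, the posterior is supported on $[0,\rho^*(x)]$. Compare it with the probability measure

$$\frac{e^{s^*(c)}\,\mathbb 1(c\le\rho^*(x))\,dF(c)}{N(\rho^*(x))}.$$

Nonnegativity of the relative entropy between these two measures, followed by (18), gives for almost every $x$

$$\mathrm{KL}(F_x\|F)\ \ge\ \mathbb E[S\mid X=x]-\log N(\rho^*(x))\ \ge\ \mathbb E[S\mid X=x]+\log\frac{b-\rho^*(x)}{\Pi^*}.$$

For $X=Y^*$, both inequalities are equalities by (17) and (18).

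By Lemma 5(b), $\mathbb E\max(P^*,q)\ge\mathbb E\max(P,q)$ for all $q$. Both prices have mean $b-\Pi^*$, so $P^*$ dominates $P$ in the convex order. Apply this to the concave function $p\mapsto\log(b+\delta-p)$ and let $\delta\downarrow0$. We obtain $\mathbb E\log(b-P)\ge\mathbb E\log(b-P^*)$. Therefore

$$I(C;X)=\mathbb E\,\mathrm{KL}(F_X\|F)\ \ge\ \mathbb ES+\mathbb E\log\frac{b-P^*}{\Pi^*}=I(C;Y^*).$$

*The value.* We have $\mathbb ES=\mathbb EY^*-1$ and $\mathbb E\log(1-U)=-1$. Hence

$$I(C;Y^*)=\mathbb E\log\frac{(1-U)(b-J(U))}{L(U)}=\int_0^1\log\frac{1-u}{F(J(u))-u}\,du.$$

*The concave case.* Suppose $F$ is concave on $[p^*,b]$. Then it has a bounded density near $b$, so the moment condition holds. Fix $u<1$ and let $p=J(u)\in[p^*,b)$. For $p<q<b$, optimality of $p$ in (4) and concavity give

$$F(p)-u\ \ge\ (b-q)\,\frac{F(q)-F(p)}{q-p}\ \ge\ (b-q)\,\frac{1-F(p)}{b-p}.$$

Letting $q\downarrow p$ yields $F(p)-u\ge1-F(p)$, that is, $1-u\le2(F(p)-u)$. The integrand is therefore at most $\log2$. ∎
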